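# Group p-values that nest exactly: stable combination tests under positive dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under positive regression dependence (PRDS), the p-filter controls the false discovery rate (FDR) in every layer when groups are summarized by Simes p-values. Simes p-values can also be combined along a tree of groups, but the result depends on the tree. We ask which combination rules are free of this ambiguity, are exact under independence, and retain the p-filter's guarantee. Among continuous, strictly increasing rules the answer is a single family: the one-sided stable combination tests of index at most 1/2. Every other such rule that nests and is exact loses validity already for two positively dependent p-values. In particular, the Lévy combination test is valid under PRDS with no correction, for any number of p-values, any weights and any level. Its earlier guarantees under dependence were asymptotic or lost a factor of about two.

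## 1. Introduction

Multilayer testing needs a p-value for each group of hypotheses. The p-filter of Barber and Ramdas [2], in the general form given by Ramdas, Barber, Wainwright and Jordan [15], accepts any valid group p-values if its thresholds are reshaped, which costs power. Simes p-values [16] need no reshaping under PRDS. This is due to the *group-level super-uniformity lemma* [15, Lemma 2], which says that they remain valid against monotone data-dependent thresholds. Part (d) of that lemma extends the property to Simes p-values of Simes p-values, and hence to trees of groups.

That extension raises a question. Passing through an intermediate layer changes a Simes p-value, so a group has as many p-values as there are ways to subdivide it. Is there a rule for which the subdivision is irrelevant and the lemma still holds? Bonferroni's rule qualifies, but it is conservative. We require exactness under independence, as the Simes rule has, and we find all the continuous, strictly increasing solutions.

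**Organization.** Section 2 gives an example and places our results among earlier ones. Section 3 states the two theorems. Section 4 isolates three lemmas, from which Section 5 derives the theorems. The lemmas are proved in Section 6, and Section 7 discusses consequences and limitations.

## 2. An example, and our contributions

Place four p-values in a grid:
$$
\begin{pmatrix}0.02&0.90\\0.04&0.04\end{pmatrix}.
$$
Their Simes p-value is about $0.053$. Applying the Simes rule within rows and then across rows gives $0.04$. Doing the same with columns gives $0.08$.

Now set $z_i=\Phi^{-1}((1+p_i)/2)$, where $\Phi$ is the Gaussian distribution function. For weights summing to one, Wilson's Lévy combination test [18] returns
$$
2\Phi\Big(\big(\textstyle\sum_i w_i^2/z_i^2\big)^{-1/2}\Big)-1. \tag{2.1}
$$
With equal weights, all three routes give the same value, about $0.065$. This rule is also exact under independence. The difficulty lies in its behavior under dependence.

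### Our contributions

1. **Finite-sample validity under PRDS.** We prove that (2.1) is valid for every PRDS distribution, and so is its analogue for each stable index $a<1/2$. Stable combination tests were introduced by Wilson [18] and by Ling and Rho [11], extending the Cauchy test of Liu and Xie [13]. They are known to be valid as the number of tests grows, under mixing conditions [11]. They are also valid as the level tends to zero with the dependence held fixed, under conditions on the joint tails [9, 10]. At fixed levels, Wilson numerically bounded the inflation of (2.1) under arbitrary dependence by about two, and saw no appreciable inflation in simulations.

2. **FDR control without reshaping.** We prove the group-level lemma for these rules. Bogomolov [6] extended the lemma from Simes p-values to those derived from self-consistent multiple testing procedures. The related results for Fisher's and Stouffer's rules [3, 6] assume independence within each group. We allow positive dependence both within and between groups.

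3. **A classification.** No other continuous, strictly increasing rule nests, is exact, and is valid under PRDS. The value $1/2$ appeared in [18] in another role. Wilson proved that the Lévy test dominates Bonferroni's, and found numerically that one-sided stable tests do so precisely when $a\le1/2$. We show that the same threshold decides validity under positive dependence.

## 3. Nestable rules and FDR control

### 3.1. Assumptions on the p-values

Let $P\in[0,1]^n$ be a vector of p-values and $\mathcal H_0$ the set of null indices. Each null $P_i$ is *super-uniform*: $\Pr\{P_i\le t\}\le t$ for all $t\in[0,1]$. A group is null if it is contained in $\mathcal H_0$. Monotonicity is coordinatewise, all sets and functions are Borel, and $0/0=0$.

Following [15], $P$ is *PRDS* if $t\mapsto\Pr\{P\in\mathcal D\mid P_i\le t\}$ is nondecreasing for each $i\in\mathcal H_0$ and each nondecreasing set $\mathcal D$. The definition in [4] conditions on $P_i=t$ and implies this one. Our theorems hold under either definition.

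**Definition 1.** Let $Q=q(P)$ with $q:[0,1]^n\to[0,1]$ nondecreasing. We call $Q$ *filter-valid* if
$$
\mathbb E\left[\frac{\mathbf 1\{Q\le f(P)\}}{f(P)}\right]\le1
\quad\text{for every nonincreasing } f:[0,1]^n\to[0,\infty). \tag{3.1}
$$

Taking $f$ constant shows that a filter-valid $Q$ is super-uniform. Under PRDS, every null $P_i$ is filter-valid ([5]; see [15, Lemma 1(b)]). So is the Simes p-value of every null group [15, Lemma 2(b)].

### 3.2. Specifying the rules

A *rule* assigns a number $T(p;w)\in(0,1)$ to each $p\in(0,1)^k$ and each weight vector $w\in(0,\infty)^k$, for every $k\ge1$. We require that it be continuous and strictly increasing in $p$, and that it return $p$ when $k=1$. It must also be unchanged when the pairs $(p_i,w_i)$ are permuted or when $w$ is multiplied by a constant.

**Definition 2.** A rule is *exact* if it maps independent uniform p-values to a uniform one, for all weights. It is *nestable* if, for every partition $A_1,\dots,A_r$ of the indices,
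$$
T(p;w)=T\Big(\big(T(p_{A_j};w_{A_j})\big)_{j\le r};\ \big(\textstyle\sum_{i\in A_j}w_i\big)_{j\le r}\Big).
$$

For $0<a<1$, write $b=1/a$. Let $X^{(a)}$ be the positive stable variable with $\mathbb E e^{-\lambda X^{(a)}}=e^{-\lambda^a}$, and let $F$ be the distribution function of $(X^{(a)})^{-a}$. This is the Mittag-Leffler distribution. Its density is the M-Wright function (see [14]):
$$
F'(z)=\sum_{j\ge0}\frac{(-z)^j}{j!\,\Gamma(1-a-aj)}. \tag{3.2}
$$
For weights summing to one, the *one-sided stable rule* of index $a$ is
$$
T_a(p;w)=F\Big(\Big[\sum_i\big(w_i/F^{-1}(p_i)\big)^{b}\Big]^{-a}\Big).
$$
It extends continuously to $[0,1]^k$, and $T_{1/2}$ is the rule (2.1).

It is convenient to put $S_w(x)=F(wx^{-a})$ for $x\in[0,\infty]$, and $S=S_1$. Then $S_w$ is the survival function of $w^bX^{(a)}$, and
$$
T_a(p;w)=S\Big(\sum_iS_{w_i}^{-1}(p_i)\Big). \tag{3.3}
$$
The sum of independent variables with survival functions $S_w$ and $S_{w'}$ has survival function $S_{w+w'}$, so $T_a$ is exact. For unnormalized weights, (3.3) holds with $S_{\sum_i w_i}$ in place of $S$, so $T_a$ is nestable.

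### 3.3. Theoretical guarantees

Our first theorem is a closure property that holds for any distribution of $P$.

**Theorem 1.** *Let $0<a\le1/2$. If $Q_1,\dots,Q_k$ are filter-valid, then $T_a(Q_1,\dots,Q_k;w)$ is filter-valid for all positive weights $w$.*

To state the second theorem, we recall what is needed about the p-filter without reshaping or adaptivity [15, Sections 3.2 and 5]. A layer has $G$ possibly overlapping groups with p-values $Q_g$, and a target level $\alpha$. It also has penalty weights $u_g$ and prior weights $v_g$ with $\sum_gu_gv_g=G$. For this layer the algorithm returns a set $\widehat{\mathcal S}$ of rejected groups and a number $\widehat k$ such that
$$
\sum_{g\in\widehat{\mathcal S}}u_g\ge\widehat k,
\qquad Q_g\le\alpha v_g\widehat k/G\quad\text{for all }g\in\widehat{\mathcal S}. \tag{3.4}
$$
The number $\widehat k$ is nonincreasing in the group p-values of all layers. The layer's FDR is the expected fraction of rejected penalty weight that belongs to null groups.

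**Theorem 2.** *For an exact, nestable rule $T$, the following are equivalent.*

*(a) $T=T_a$ for some $0<a\le1/2$.*

*(b) For every PRDS vector $P$, every null group $A$ and all weights $w$, the p-value $T(P_A;w)$ is filter-valid.*

*(c) For every PRDS vector $P$ and every choice of layers, levels and weights, the p-filter with group p-values computed by $T$, without reshaping or adaptivity, satisfies in each layer*
$$
\mathrm{FDR}\le\frac\alpha G\sum_{g\text{ null}}u_gv_g\le\alpha.
$$

*(d) $T(P_1,P_2;1,1)$ is super-uniform for every PRDS pair of uniform null p-values.*

For a general rule, (b) and (c) refer to p-values in $(0,1)$. For $T_a$ they hold on all of $[0,1]$, so discrete p-values are covered.

**Special cases.** With a single null group, the theorem gives
$$
\Pr\{T_a(P;w)\le\alpha\}\le\alpha\qquad(0<a\le1/2),
$$
with equality for independent uniform p-values. Independence is therefore least favorable among PRDS distributions, just as in the Simes inequality. It follows that closed testing with these local tests, including Wilson's multilevel Lévy procedure [18], controls the familywise error rate under PRDS.

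The proof of (c) treats each group separately. Different groups may thus use different indices $a\le1/2$, or Simes p-values.

The weighted Stouffer and Cauchy rules, with coefficients $\sqrt{w_i}$ and $w_i$, are exact and nestable. They fall on the negative side of the theorem, as does every $T_a$ with $a>1/2$.

## 4. Three lemmas

Throughout this section $0<a\le1/2$. Fix positive weights with $w_1+w_2=1$, and let $X_1,X_2$ be independent with survival functions $S_{w_1},S_{w_2}$. For $\{i,j\}=\{1,2\}$ and $x,s\ge0$, define
$$
K_i(x;s)=\frac{\Pr\{X_j\ge s-x\mid X_1+X_2\ge s\}-w_j}{w_i\Pr\{X_j\ge s-x\}}.
$$
Note that $K_i(x;s)=1$ when $x\ge s$.

### 4.1. A decomposition lemma

The proof in [15] writes the Simes rejection indicator as a sum of terms of the form (3.1), one for each hypothesis. We follow that strategy, but the thresholds must now be randomized.

**Lemma 1.** *For each $s\in[0,\infty)$, the function $K_i(\cdot\,;s)$ is the distribution function of a variable $C_i\in[0,s]$. For all $x_1,x_2\in[0,\infty]$,*
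$$
\frac{\mathbf 1\{x_1+x_2\ge s\}}{S(s)}
=\sum_{i=1}^2w_i\,\mathbb E\left[\frac{\mathbf 1\{x_i\ge\Theta_i\}}{S_{w_i}(\Theta_i)}\right],
\qquad \Theta_i=\max\{C_i,\,s-x_j\}. \tag{4.1}
$$

The identity describes how to sample $(X_1,X_2)$ given that the sum is at least $s$. Choose $i$ with probability $w_i$, draw the other coordinate from its unconditional law, and draw $X_i$ conditioned to exceed $\Theta_i$.

### 4.2. A monotonicity lemma

In (3.1) the level depends on the data, so the thresholds must move monotonically with it. This is the main analytic step.

**Lemma 2.** *For each $x\ge0$, the function $s\mapsto K_i(x;s)$ is nonincreasing.*

### 4.3. A shape lemma for the Mittag-Leffler distribution

For $z>0$, define
$$
\varepsilon=\frac{zF'}{F},\qquad \delta=1-\varepsilon,\qquad
\ell=-\frac{zF''}{F'},\qquad \eta=-\frac{z\varepsilon'}{\varepsilon}=\ell-\delta.
$$

**Lemma 3.** *The function $F$ is strictly concave, so $0<\varepsilon<1$, and $\varepsilon(z)$ decays at least exponentially as $z\to\infty$. Moreover, for $z>0$ and $0<r\le1$:*

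*(a) $\delta\le\eta\le2\delta/\varepsilon$. In particular, $\varepsilon$ and $z\varepsilon/F$ are nonincreasing.*

*(b) $z\eta'\ge(\eta+1)\delta$. In particular, $\eta$ is increasing.*

*(c) $\varepsilon\ge(1-F)\max\{1,\ell\}$, and $\big(F'(0)z/F-1\big)(1-F)\le F/2$.*

*(d) $\delta(rz)\ge r^2\delta(z)$, and*
$$
\big(\varepsilon(rz)-\varepsilon(z)\big)F(rz)\le(1-r^2)\,\delta(z)F(rz)\le(3-r^2)\big(F(rz)-rF(z)\big).
$$

## 5. Proofs of Theorems 1 and 2

### 5.1. Proof of Theorem 1

By nesting and induction, it suffices to treat $k=2$ with $w_1+w_2=1$.

It also suffices to prove (3.1) for $f$ with values in $(0,1]$. Indeed, constant $f$ then shows that the combined p-value is almost surely positive. Replacing $f$ by $\min\{f,1\}$ can only increase the ratio. Zeros of $f$ are handled by applying Fatou's lemma to $\max\{f,1/m\}$ as $m\to\infty$.

Write $Q_i=q_i(P)$, and set
$$
x_i(p)=S_{w_i}^{-1}(q_i(p)),\qquad s(p)=S^{-1}(f(p)).
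$$
Each $x_i$ is nonincreasing, while $s$ is finite and nondecreasing. By (3.3), the event $T_a(Q_1,Q_2;w)\le f(P)$ is the event $x_1(P)+x_2(P)\ge s(P)$.

For $\xi\in(0,1)$, let $C_i(s,\xi)=\inf\{x\ge0:K_i(x;s)\ge\xi\}$. This quantile is nondecreasing in $s$ by Lemma 2. Hence
$$
f_{i,\xi}(p)=S_{w_i}\big(\max\{C_i(s(p),\xi),\ s(p)-x_j(p)\}\big)
$$
is positive and nonincreasing in $p$. Lemma 1 now reads
$$
\frac{\mathbf 1\{T_a(Q_1,Q_2;w)\le f(P)\}}{f(P)}
=\sum_{i=1}^2w_i\int_0^1\frac{\mathbf 1\{Q_i\le f_{i,\xi}(P)\}}{f_{i,\xi}(P)}\,d\xi.
$$
Each integrand has expectation at most one, because $Q_i$ is filter-valid. Tonelli's theorem finishes the proof. ∎

### 5.2. Proof of Theorem 2

**(a) implies (b).** Apply Theorem 1 to the null p-values in $A$.

**(b) implies (c).** The function $f_g(P)=\alpha v_g\widehat k/G$ is nonincreasing. By (3.4) and (3.1),
$$
\mathrm{FDR}\le\frac\alpha G\sum_{g\text{ null}}u_gv_g\,
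\mathbb E\left[\frac{\mathbf 1\{Q_g\le f_g(P)\}}{f_g(P)}\right]
\le\frac\alpha G\sum_{g\text{ null}}u_gv_g.
$$

**(c) implies (d).** Take one layer with one null group and unit weights. The p-filter rejects exactly when the group p-value is at most $\alpha$, and the FDR is the probability of this event.

**(d) implies (a).** Write $m(p,q)=T(p,q;1,1)$ and $T_w=T(\cdot\,;w)$. We proceed in three steps.

*Step 1: the rule is affine on a suitable scale.* We use Aczél's theorem [1]. Let $\bar m$ be a continuous, symmetric, strictly increasing operation on an interval, with $\bar m(p,p)=p$. Suppose that it is bisymmetric:
$$
\bar m(\bar m(p_1,p_2),\bar m(q_1,q_2))=\bar m(\bar m(p_1,q_1),\bar m(p_2,q_2)).
$$
The theorem states that $\bar m(p,q)=\varphi^{-1}\big((\varphi(p)+\varphi(q))/2\big)$ for a continuous, strictly monotone $\varphi$.

Put $d(p)=m(p,p)$. Since $m(p,q)$ lies between $d(p)$ and $d(q)$, we can define $\bar m=d^{-1}\circ m$. Consider an array with two rows $p$ and $q$, each carrying the weights $w$. Nesting by rows and by columns gives
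$$
m(T_w(p),T_w(q))=T_w\big((m(p_i,q_i))_i\big).
$$
Taking $p=q$ shows that $T_w$ commutes with $d$ applied coordinatewise. Cancelling $d$ then gives
$$
\bar m(T_w(p),T_w(q))=T_w\big((\bar m(p_i,q_i))_i\big). \tag{5.1}
$$
In particular $m$ commutes with $d$, and therefore so does $\bar m$. Taking $T_w=m=d\circ\bar m$ in (5.1) and cancelling $d$ again shows that $\bar m$ is bisymmetric.

Let $\varphi$ be given by Aczél's theorem, chosen decreasing. In the coordinates $\varphi(p_i)$, equation (5.1) is Jensen's functional equation for the continuous function $\varphi\circ T_w$. Consequently
$$
\varphi(T_w(p))=c_0(w)+\sum_ic_i(w)\varphi(p_i),\qquad c_i(w)>0\ \text{ for } i\ge1. \tag{5.2}
$$

*Step 2: the scale is stable.* Normalize the weights to sum to one, and let $c(\lambda)=c_1(\lambda,1-\lambda)$. Nesting one index against all the others gives $c_i(w)=c(w_i)$. Nesting the first two of the weights $(\lambda\lambda',\lambda(1-\lambda'),1-\lambda)$ gives $c(\lambda\lambda')=c(\lambda)c(\lambda')$.

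Let $X$ be the image under $\varphi$ of a uniform variable. By exactness with equal weights, the sum of any number of independent copies of $X$ is distributed as an increasing affine image of $X$. So $X$ is nondegenerate and stable, with some index $a\in(0,2]$ [7].

Exactness with two weights now gives $c(\lambda)^a+c(1-\lambda)^a=1$. Thus $c<1$, so the multiplicative function $c$ is monotone and is therefore a power. Since $c(1/2)^a=1/2$, we have $c(\lambda)=\lambda^{1/a}$.

*Step 3: validity restricts the index.* For $0<L<1$, consider the following pair. With probability $L$ its coordinates are independent and uniform on $(0,L)$. Otherwise they are independent and uniform on $(L,1)$. The marginals are uniform. Given either coordinate, the law of the other increases stochastically with the given value, so the pair is PRDS under both definitions.

Fix $t\in(0,1)$, and let $\sigma(q)$ be the length of $\{p:m(p,q)\le t\}$. The function $\sigma$ is nonincreasing. The region $\{m\le t\}$ is symmetric and has area $t$, so its part in $(0,L)^2$ has area at least $t-2\int_L^1\sigma$. The density there is $1/L$, so (d) gives
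$$
t-2\int_L^1\sigma(q)\,dq\le Lt.
$$
Letting $L\uparrow1$ shows that $\sigma\ge t/2$ everywhere. Hence
$$
m(p,q)\le2p\qquad\text{for all }p<1/2\text{ and all }q. \tag{5.3}
$$

By (5.2) and (5.3), $\varphi$ is bounded below. A nondegenerate stable law that is bounded below has $a<1$ and is an increasing affine image of the law of $X^{(a)}$ [7]. Normalize $\varphi$ so that $X$ has the law of $X^{(a)}$. Then $\varphi=S^{-1}$, exactness forces $c_0(w)=0$, and so $T=T_a$.

Finally, letting $q\uparrow1$ in (5.3) gives $F(2z)\le2F(z)$ for small $z$. If $a>1/2$, then (3.2) gives $F''(0)=-1/\Gamma(1-2a)>0$, which contradicts this inequality. Therefore $a\le1/2$. ∎

## 6. Proofs of supporting lemmas

### 6.1. Proof of shape Lemma 3

We use two properties of the density.

First, $F'$ is log-concave. Ferreira and Simon [8] prove that the Mittag-Leffler density is log-concave exactly when $a\le0.771667\ldots$. For the Lévy test this result is not needed, because $F'$ is then a half-normal density. Log-concavity gives the exponential decay of $\varepsilon$.

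Second, $F'$ is a mixture of the functions $e^{-\kappa z^2}$ with $\kappa>0$. Indeed, Laplace transforms show that $X^{(a)}$ has the law of the independent product $X^{(2a)}(X^{(1/2)})^{1/(2a)}$, where $X^{(1)}=1$. The claim follows because $(X^{(1/2)})^{-1/2}$ is half-normal. In particular, $F$ is strictly concave.

The function $F(z)/z=\int_0^1F'(rz)\,dr$ is a mixture of the same kind, so it is log-convex as a function of $z^2$. Its logarithmic derivative in $z^2$ is $-\delta/(2z^2)$. Thus
$$
\delta(z)/z^2\ \text{ is nonincreasing.} \tag{6.1}
$$

**Statement (a).** Bounding $\log F'$ by its tangent at $z$ gives $F\le zF'\,(e^\ell-1)/\ell$. So $\varepsilon\ge\ell/(e^\ell-1)\ge1-\ell/2$, which says that $\eta\ge\delta$. By (6.1), $\eta\varepsilon=z\delta'\le2\delta$. Lastly, the logarithmic derivative of $z\varepsilon/F$ is $(\delta-\eta)/z\le0$.

**Statement (b).** Log-concavity says that $\ell/z$ is nondecreasing. Hence $z\eta'=z\ell'-\eta\varepsilon\ge\ell-\eta\varepsilon=(\eta+1)\delta$.

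**Statement (c).** The hazard rate $\lambda=F'/(1-F)$ of a log-concave density is nondecreasing. Since $\lambda'=\lambda(\lambda-\ell/z)$, we get $z\lambda\ge\ell$. Monotonicity also gives
$$
z\lambda\ge-\log(1-F)\ge\max\{F,\ F'(0)z\}.
$$
The first claim follows from $\varepsilon/(1-F)=z\lambda/F$. The second follows from $-(1-F)\log(1-F)\le F-F^2/2$.

**Statement (d).** The bound on $\delta(rz)$ and the first displayed inequality follow from (6.1). Put $d=(1-r^2)\delta(z)$. By (6.1) again,
$$
\log\frac{F(rz)}{rF(z)}=\int_{rz}^z\frac{\delta(x)}x\,dx\ge\frac d2.
$$
So $F(rz)\ge(1+d/2)\,rF(z)$. This rearranges to $d\,F(rz)\le(2+d)(F(rz)-rF(z))$, and $2+d\le3-r^2$. ∎

### 6.2. Proof of decomposition Lemma 1

For $s=0$ we have $C_i=0$, and both sides of (4.1) equal one. For $s>0$, divide all variables by $s$ and put $z=s^{-a}$. The threshold becomes $1$, and $X_i$ has survival function $x\mapsto F(w_izx^{-a})$. We keep this normalization in Section 6.3.

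Parametrize the boundary of the rejection region by the points $(1-y,y)$ with $0\le y\le1$, and set
$$
z_1(y)=w_1z(1-y)^{-a},\qquad z_2(y)=w_2zy^{-a},
$$
$$
U=F(z_1),\qquad V=F(z_2),\qquad t=F(z).
$$
Thus $U(y)=\Pr\{X_1\ge1-y\}$, $V(y)=\Pr\{X_2\ge y\}$ and $t=\Pr\{X_1+X_2\ge1\}$. Write $d\mu=-dV$, $\varepsilon_0=\varepsilon(z)$ and $\varepsilon_i=\varepsilon(z_i)$. The hazard rates of $X_1+X_2$ at $1$, of $X_1$ at $1-y$, and of $X_2$ at $y$ are
$$
h_0=a\varepsilon_0,\qquad h_1=\frac{U'}U=\frac{a\varepsilon_1}{1-y},\qquad h_2=-\frac{V'}V=\frac{a\varepsilon_2}{y}.
$$

Split the rejection region according to whether $X_2<y$, or $X_1<1-y$, or neither. This gives $t=\int_0^yU\,d\mu+\int_y^1V\,dU+UV$. Hence the functions
$$
W(y)=w_1t-\int_0^yU\,d\mu,\qquad N(y)=w_2t-\int_y^1V\,dU
$$
satisfy $W+N=UV$. Both are nonnegative, because $W$ decreases, $N$ increases, and concavity of $F$ gives
$$
W(1)=F(w_2z)-w_2F(z)\ge0,\qquad N(0)=F(w_1z)-w_1F(z)\ge0.
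$$
Put $\nu=N/(UV)\in[0,1]$. Differentiation gives
$$
(W/V)'=-h_2\nu U,\qquad (N/U)'=h_1(1-\nu)V,\qquad \nu'=h_1(1-\nu)+h_2\nu. \tag{6.2}
$$
By definition, $K_1(1-y)=W/(w_1tV)$ and $K_2(y)=N/(w_2tU)$. So each $K_i$ is continuous, nonnegative and nondecreasing on $[0,1]$, with $K_i(1)=1$. It is therefore a distribution function, possibly with an atom at zero.

If $x_1+x_2<1$, both sides of (4.1) vanish. Replacing $x_i$ by $\min\{x_i,1\}$ changes neither side. We may therefore assume that $y_1=1-x_1$ and $y_2=x_2$ satisfy $0\le y_1\le y_2\le1$.

Split the $i$th expectation according to whether $C_i\le1-x_j$. By (6.2), the two terms on the right of (4.1), multiplied by $t$, equal
$$
1-\nu(y_2)+\int_{y_1}^{y_2}h_2\nu\,dy
\qquad\text{and}\qquad
\nu(y_1)+\int_{y_1}^{y_2}h_1(1-\nu)\,dy.
$$
Their sum is one, by the last identity in (6.2). ∎

### 6.3. Proof of monotonicity Lemma 2

By symmetry and continuity, it is enough to show that $\partial_sK_1(x;s)\le0$ for $0<x<s$. By scaling, we may evaluate the derivative at threshold $1$, for an arbitrary $z>0$. At a threshold $s$ near $1$,
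$$
w_1K_1(x;s)=\frac1{V(s-x)}\left[w_1-\frac{\int_0^{s-x}\Pr\{X_1\ge s-y'\}\,d\mu(y')}{\Pr\{X_1+X_2\ge s\}}\right].
$$
With $y=1-x$, the derivative of this expression at $s=1$ is $-D(y)/(tV(y))$, where
$$
D=h_2N-J,\qquad J(y)=\int_0^y(h_1-h_0)U\,d\mu.
$$
We must show that $D\ge0$ on $(0,1)$. The decay of $\varepsilon$ gives $D(0+)=0$. Throughout, write $\theta=1-y$.

**Two formulas for $D$.** We have $h_1=a\varepsilon_1+yh_1$ and $yh_1U\,d\mu=a\varepsilon_2\,dN$. Substituting these in $J$ and integrating by parts gives
$$
bD(y)=\frac\theta y\,\varepsilon_2N+\int_0^yN\,d\varepsilon_2-\int_0^y(\varepsilon_1-\varepsilon_0)U\,d\mu. \tag{6.3}
$$

Next, $\int_0^1h_1U\,d\mu$ is the density of $X_1+X_2$ at $1$, which is $h_0t$. Since $\int_0^1U\,d\mu=t-V(1)$, we get $J(1)=h_0V(1)$. Also $(J-h_0UV)'=(h_2-h_0)VU'$, so
$$
J(y)=h_0UV-\int_y^1(h_2-h_0)V\,dU.
$$
Let $Y=\max\{y,1-X_1\}$. It has mass $U(y)$ at $y$ and law $dU$ on $(y,1)$. Therefore
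$$
D(y)=\mathbb E\Big[h_2(y)\big(w_2t-V(Y)\big)+\big(h_2(Y)-h_0\big)V(Y)\Big]. \tag{6.4}
$$

Let $y_*=1-w_1^b$, the point where $z_1=z$. We distinguish three cases.

**Case 1: $y\ge y_*$ and $y\ge2/5$.** Here $U(y)\ge t$. Since $y_*\ge w_2^b$, we also have $z_2(Y)\le z$. Put $\rho=F'(0)z/t\ge1$. Lemma 3(a) and concavity give
$$
\varepsilon_0V(Y)\le\varepsilon_2(Y)\,w_2tY^{-a},\qquad w_2tY^{-a}\le V(Y)\le\rho\,w_2tY^{-a}.
$$
So $b$ times the integrand of (6.4) is at least
$$
\frac{\varepsilon_2(y)}y\big(w_2t-V(Y)\big)+\varepsilon_2(Y)\Big(\frac{V(Y)}Y-w_2tY^{-a}\Big).
$$
The last bracket is nonnegative, so we may lower $\varepsilon_2(Y)$ to $\varepsilon_2(y)$. Next use the upper bound on $V(Y)$, and then $Y^{-a}\le Y^{-1/2}$. This yields
$$
\frac{bD(y)}{\varepsilon_2(y)w_2t}\ge\mathbb E\big[\chi(Y)-(\rho-1)\omega(Y)\big], \tag{6.5}
$$
where
$$
\omega(Y)=Y^{-1/2}\Big(\frac1y-\frac1Y\Big),\qquad \chi(Y)=\frac1y-Y^{-1/2}-\omega(Y).
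$$

As $y\ge1/3$, the function $\omega$ increases on $[y,1]$ from $0$ to $\theta/y$. By Lemma 3(c),
$$
(\rho-1)\,\mathbb E\,\omega(Y)\le(\rho-1)(1-t)\frac\theta y\le\frac{\theta U(y)}{2y}.
$$

For $\chi$, first note that $\chi(y)=\theta/(y(1+\sqrt y))$. Next put $q=\sqrt Y$ and $\beta=2/(q(1+q))\ge1$. Then $q^{-3}\ge\beta^2$. Since $y\ge1/4$,
$$
\chi(Y)=(1-Y)\Big(q^{-3}-\frac\beta{2y}\Big)\ge(1-Y)\Big(1-\frac1{2y}\Big).
$$
Let $I_0=\int_y^1(1-y')\,dU(y')$. Because $a\varepsilon_1\le1/2$, we have
$$
I_0\le\frac12\int_y^1U\,dy'=\frac12\big(I_0+\theta U(y)\big),
$$
and so $I_0\le\theta U(y)$. The right side of (6.5) is therefore at least
$$
\frac{\theta U(y)}y\left[\frac1{1+\sqrt y}-\frac12-\Big(\frac12-y\Big)_+\right].
$$
This is nonnegative for $y\ge1/2$. For $y<1/2$ it is nonnegative exactly when $y+\sqrt y\ge1$, which holds for $y\ge2/5$.

**Case 2: $y_*\le y<2/5$.** Here $w_1^2=(1-y_*)^{2a}>3/5$. We claim that
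$$
(\varepsilon_1-\varepsilon_0)U\le N(0)/y\quad\text{throughout }(0,y).
$$
Beyond $y_*$ the left side is nonpositive. Up to $y_*$ we have $z_1=rz$ with $w_1\le r\le1$. On this range $r(1-r^2)$ decreases, and $F(rz)\le(r/w_1)F(w_1z)$. Applying the first inequality of Lemma 3(d) at $r$ and the second at $w_1$, we obtain
$$
(\varepsilon_1-\varepsilon_0)U\le(1-w_1^2)\,\delta(z)F(w_1z)\le(3-w_1^2)N(0)\le N(0)/y.
$$
This proves the claim. Since $N\ge N(0)$, formula (6.3) and Lemma 3(c) give
$$
bD(y)\ge\frac{N(0)}y\big(\varepsilon_2(y)-(1-V(y))\big)\ge0.
$$

**Case 3: $y<y_*$.** We know that $D(0+)=0$, and Cases 1 and 2 give $D(y_*)\ge0$. Suppose that $D$ takes a negative value in between, and let $y\in(0,y_*)$ be a minimizer. Write $\varepsilon,\delta,\eta,\ell$ for the values of these functions at $z_2(y)$, and set
$$
k=y/\theta,\qquad c=b-\eta,\qquad\gamma=(\eta+1)\delta.
$$

*A consequence of $D(y)<0$.* Let $\Delta=U-w_1t$, which is nonnegative and increasing, and let $I=\int_0^y\Delta\,d\mu$. Integration by parts gives $N(y)=V(y)\Delta(y)+I$, and in the same way $N\ge V\Delta$ everywhere. We bound the three terms of (6.3).

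- Since $I\le(1-V(y))\Delta(y)$, we have $N(y)\ge I/(1-V(y))$. Lemma 3(c) then gives $\varepsilon_2N\ge\ell I$.
- We have $d\varepsilon_2=\eta(z_2)\,d\mu/V$, and $\eta(z_2)\ge\eta$ on $(0,y)$ by Lemma 3(b). So $\int_0^yN\,d\varepsilon_2\ge\eta I$.
- On $(0,y)$ we have $z_1=rz$ with $w_1\le r\le1$. Lemma 3(d) gives $(\varepsilon_1-\varepsilon_0)U\le3\Delta$ there.

Thus $0>bD(y)\ge(\ell/k+\eta-3)I$, and so
$$
\eta<3,\qquad k>\frac{\ell}{3-\eta}. \tag{6.6}
$$

*A consequence of minimality.* Regard $c$ as a function of $y$. Then $h_2'=-ach_2/y$, so
$$
D'=h_2'N+h_0h_2UV=ah_2UV\,(\varepsilon_0-\nu c/y).
$$
At the minimizer, therefore, $\nu c/y=\varepsilon_0$ and $(\nu c/y)'\le0$. In particular $\nu>0$ and $c\ge\varepsilon_0y>0$. By (6.2),
$$
0\ge by\,\big(\log(\nu c/y)\big)'
=\frac{y\varepsilon_1}\theta\Big(\frac1\nu-1\Big)+\varepsilon+\frac{z_2\eta'(z_2)}c-b.
$$
Using $\varepsilon_1\ge\varepsilon_0$ and Lemma 3(b), we obtain
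$$
0\ge H:=\frac{c-\varepsilon_0y}\theta+\varepsilon-c-\eta+\frac\gamma c, \tag{6.7}
$$
where the first term is nonnegative.

*The contradiction.* We show that $H>0$. Since $z\ge z_2\sqrt y$, Lemma 3(a) and (d) give $\varepsilon_0\le1-y\delta$. Together with the identity $\varepsilon-\eta+\gamma=1-\eta\varepsilon$, this gives
$$
H\ge H_0+(c-1)\Big(k-\frac\gamma c\Big),\qquad H_0:=1-\eta\varepsilon+ky\delta. \tag{6.8}
$$
By Lemma 3(a), $\varepsilon\le2/(\eta+2)$ and $\delta\ge\eta/(\eta+2)$.

First, $H_0>0$. If $\eta\le2$, this holds because $\eta\varepsilon\le1$. If $\eta>2$, then (6.6) gives $k>2$, so $ky>1$ and $H_0>1-2\delta+\delta>0$.

We now split according to the size of $c$. Note that $c<1$ forces $\eta>1$, because $b\ge2$.

- *Suppose $c\le\varepsilon$.* Then (6.7) gives $H\ge\gamma/\varepsilon-\eta\ge\eta(\eta-1)/2>0$.

- *Suppose $\varepsilon<c<1$.* Then (6.8) gives $H\ge H_0+(1-c)(\gamma-k)$. This is a convex combination of $H_0$ and
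$$
\begin{aligned}
H_0+\delta(\gamma-k)&=1-\eta\varepsilon-y\delta+\gamma\delta\\
&\ge(\eta+1)\delta^2-(\eta-1)\varepsilon\\
&\ge\frac{\eta(\eta-1)^2+\eta^2-3\eta+4}{(\eta+2)^2}>0.
\end{aligned}
$$

- *Suppose $c\ge1$.* Then (6.8) gives $H\ge H_0+(1-1/c)(k-\gamma)$. This is a convex combination of $H_0$ and $H_0+k-\gamma$, and the latter exceeds $k+1-\ell$. If $\ell\le1$, this is positive. If $\ell>1$, then
$$
(\ell-1)(3-\eta)\le(\ell-1)(4-\ell)=\ell-(\ell-2)^2\le\ell,
$$
so $k>\ell-1$ by (6.6), and it is again positive.

In every case $H>0$, contradicting (6.7). Hence $D\ge0$ on $(0,1)$. ∎

## 7. Discussion and extensions

Theorem 2 also shows what nesting costs. On $n$ equally weighted copies of a p-value $p$, the rule $T_a$ returns
$$
F\big(n^{1-a}F^{-1}(p)\big)\sim n^{1-a}p\qquad(p\to0).
$$
Thus every exact, nestable rule that is valid under PRDS inflates a small repeated p-value by a factor of asymptotically at least $\sqrt n$. The Lévy rule alone attains this bound, while the Simes rule returns $p$. We do not claim a general gain in power over Simes. Both rules are exact, so neither dominates the other; see [18] for simulations.

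The algebraic part of the classification belongs to the theory of quasi-arithmetic means [1]. Additive rules for independent p-values go back at least to Lipták [12]. Lemma 1 can be compared with the representation of admissible merging functions by calibrators under arbitrary dependence, due to Vovk, Wang and Wang [17]. There each term involves a single p-value. Positive dependence lets each term depend monotonically on the other p-values as well, and this makes an exact identity possible.

Two problems remain open. First, strict monotonicity excludes rules such as the weighted Šidák rule, the formal limit of $T_a$ as $a\to0$. We have not classified the nestable rules that are only weakly increasing. Second, we show that $T_a$ fails under PRDS when $a>1/2$, but we have not determined its worst-case size.
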